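\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A One-Inequality Proof of the Iteration Bound\\ for Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that a reference path measure $\bQ$ is to be fitted to given initial and terminal distributions, and let $\bS$ be the associated Schr\"odinger bridge. Bernton, Heng, Doucet and Jacob showed that iterative proportional fitting brings the Kullback--Leibler error of the marginals below $\varepsilon$ within $\KL(\bS|\bQ)/\varepsilon$ steps. We derive this bound, on any measurable space, from one application of $\log u\le u-1$ to the product of the first $n$ fitting weights. The cases $n=0$ and $n=1$ of the same line supply the supporting facts, so no chain rule, Pythagorean identity, telescoping sum or potential is needed. We also prove the strict form in which the bound was stated, ``fewer than $\lceil\KL(\bS|\bQ)/\varepsilon\rceil$'' steps, unless the ratio is exactly $0$, $1$ or $2$. At each of these three values the strict form has a counterexample.
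\end{abstract}
{\bf Keywords:} Gibbs' inequality; iterative proportional fitting; Schr\"odinger bridge; Sinkhorn's algorithm.

\section{Introduction}

\subsection{Outline and literature review}
Let $\bQ$ be the law of a process that starts from a distribution $\pi_0$ but misses a target distribution $\pi_T$ at time $T$. Iterative proportional fitting \citep[IPF;][]{deming,sinkhorn} corrects the two marginals in turn, by projection in Kullback--Leibler (KL) divergence. Its convergence was studied by entropy methods in \citet{csiszar} for finite spaces and in \citet{ruschendorf} for general ones. For matrices, \citet{altschuler} and \citet{chakrabarty} showed that $\mathcal{O}(1/\varepsilon)$ steps give a marginal KL error of $\varepsilon$. \citet[Proposition 2.1]{bernton} proved such a bound on path space, with the divergence of the Schr\"odinger bridge from $\bQ$ as its constant. This is the one formal theorem of their paper, and it is our subject. Later rates include those of \citet{leger} for the reversed divergence and of \citet{ghosal} under moment conditions.

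The shortest proofs that we know combine three facts. The KL divergence is nonnegative; each projection is a reweighting; and the divergence of the bridge from the current iterate drops by exactly the marginal error at each step. \citet{bernton} obtain the last two by conditioning on an endpoint. \citet{chakrabarty} check the last one directly for matrices. \citet{shi}, whose treatment is the closest to ours, obtain its summed form on general spaces from the product of the weights.

We replace the three facts by a single computation, in which the divergence of the bridge from the later iterates never appears. The resulting inequality is known, and the device is the classical proof of Gibbs' inequality. Our contribution is the shorter derivation, together with a treatment of the boundary cases that the original proof leaves open.

After fixing notation, we state the results in Section~\ref{sec:ipf}, compare the argument with earlier ones in Section~\ref{sec:connections}, and close with Section~\ref{sec:discussion}. Appendix~\ref{app:proofs} contains the proofs, which use only basic integration and the Radon--Nikodym theorem.

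\subsection{Notation}\label{sec:notation}
Fix a measurable space $(\mathsf{E},\mathcal{E})$ and an integer $T\ge1$. A path measure is a probability measure on $\mathsf{E}^{T+1}$. Marginals are written in lower case, so that $h_t$ is the law of $x_t$ under $\bH$, and $\mathcal{P}_t$ is the set of path measures with $h_t=\pi_t$. We write $\mu(\varphi)=\int\varphi\,\mathrm{d}\mu$, and $w\mu$ for the measure with density $w$ relative to $\mu$. Densities take values in $[0,\infty)$. We set $\KL(\mu|\nu)=\mu(\log \mathrm{d}\mu/\mathrm{d}\nu)$ if $\mu\ll\nu$, and $\KL(\mu|\nu)=\infty$ otherwise. Since $u\log u$ is bounded below, the negative part of this integrand is $\mu$-integrable. Integrals of this kind can therefore be added before they are known to be finite.

\subsection{Problem formulation}
Let $\bQ\in\mathcal{P}_0$. The Schr\"odinger bridge $\bS$ minimizes $\KL(\cdot|\bQ)$ over $\mathcal{P}_0\cap\mathcal{P}_T$. We assume $\KL(\bS|\bQ)<\infty$, as there is no bound to prove otherwise. Put $t_i=T$ for even $i$ and $t_i=0$ for odd $i$. The IPF iterates are
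\begin{equation}\label{eq:ipf}
\bS^{(0)}=\bQ,\qquad \bS^{(i+1)}=\argmin_{\bH\in\mathcal{P}_{t_i}}\KL(\bH|\bS^{(i)}).
\end{equation}
Existence and uniqueness of these minimizers will be part of the proof. The marginal error, and the number of steps needed to bring it below $\varepsilon>0$, are
\[
e_i=\KL(\pi_0|s_0^{(i)})+\KL(\pi_T|s_T^{(i)}),\qquad i_\varepsilon=\inf\{i\ge0: e_i<\varepsilon\}.
\]
Each projection counts as one step, as in the proof of \citet{bernton}. Counting pairs of projections would only lower the count.

\subsection{Outline of the proposed argument}
Each step multiplies the current measure by a weight that depends on one endpoint. The logarithm of the $i$-th weight has mean $e_i$ under any measure with the correct endpoints, and hence under $\bS$. The product of the weights has mean one under $\bQ$, because every iterate is a probability measure. Finally, $\log u\le u-1$ shows that the logarithm of a probability density relative to $\bQ$ has $\bS$-mean at most $\KL(\bS|\bQ)$.

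\section{Iterative proportional fitting}\label{sec:ipf}

\subsection{Successive reweighting}
The computation applies to any two path measures and any order of fitting.

\begin{proposition}\label{prop:one}
Let $\bH,\bG$ be path measures with $\KL(\bH|\bG)<\infty$, and let $t_0,t_1,\ldots$ be any times in $\{0,\ldots,T\}$. The recursion
\[
\bG^{(0)}=\bG,\qquad \bG^{(i+1)}=w_i\bG^{(i)},\qquad w_i(x_0,\ldots,x_T)=\frac{\mathrm{d}h_{t_i}}{\mathrm{d}g^{(i)}_{t_i}}(x_{t_i})
\]
defines path measures with $g^{(i+1)}_{t_i}=h_{t_i}$. For every $n\ge0$,
\begin{equation}\label{eq:one}
\sum_{i=0}^{n-1}\KL\big(h_{t_i}\big|g^{(i)}_{t_i}\big)\le\KL(\bH|\bG),
\end{equation}
with equality only if $\bH=\bG^{(n)}$.
\end{proposition}

\noindent For $n=0$, this says that the divergence is nonnegative and vanishes only between equal measures. For $n=1$, it says that reweighting solves the minimization in \eqref{eq:ipf}. For general $n$, it bounds the accumulated error.

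\subsection{Number of iterations}
Taking $\bH=\bS$ and $\bG=\bQ$ leads to the main result.

\begin{proposition}\label{prop:main}
The iterates \eqref{eq:ipf} are well defined and $\sum_{i\ge0}e_i\le\KL(\bS|\bQ)$. For any $\varepsilon>0$, with $\kappa=\KL(\bS|\bQ)/\varepsilon$,
\begin{enumerate}
\item[(a)] $i_\varepsilon\le\kappa$;
\item[(b)] $i_\varepsilon<\lceil\kappa\rceil$ whenever $\kappa\notin\{0,1,2\}$.
\end{enumerate}
\end{proposition}

\noindent Part (a) is exactly what the proof of \citet{bernton} establishes. Their proposition is worded as $i_\varepsilon<\lceil\kappa\rceil$, which is equivalent to (a) unless $\kappa$ is an integer. Part (b) recovers that wording for all integers $\kappa\ge3$. The next example shows that the other three values have to be excluded.

\subsection{Example: the three exceptional ratios}
If $\bQ=\bS$, then $i_\varepsilon=0=\kappa$.

Next take $T=1$ and $\bQ=\pi_0\otimes\nu$, with $\varepsilon=\KL(\pi_T|\nu)\in(0,\infty)$. Then $\bS^{(1)}=\bS=\pi_0\otimes\pi_T$ and $e_0=\KL(\bS|\bQ)=\varepsilon$, so $i_\varepsilon=1=\kappa$.

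Finally, take $T=1$, two states, $\pi_0=(\frac12,\frac12)$ and $\pi_T=(1,0)$. With rows indexed by $x_0$, let
\[
\bQ=\frac1{578}\begin{pmatrix}256&33\\16&273\end{pmatrix},\quad\text{so that}\quad
\bS^{(1)}=\frac1{17}\begin{pmatrix}16&0\\1&0\end{pmatrix},\qquad
\bS^{(2)}=\bS=\frac12\begin{pmatrix}1&0\\1&0\end{pmatrix}.
\]
Here $q_T=(\frac8{17},\frac9{17})$. For $\varepsilon=\log\frac{17}8$ we find
\[
e_0=\varepsilon,\qquad e_1=\tfrac12\log\tfrac{17}{32}+\tfrac12\log\tfrac{17}2=\varepsilon,\qquad
\KL(\bS|\bQ)=\tfrac12\log\tfrac{289}{256}+\tfrac12\log\tfrac{289}{16}=2\varepsilon,
\]
so $i_\varepsilon=2=\kappa$. Replacing the two states by uniform distributions on disjoint unit cubes gives an example with densities on $\mathbb{R}^d$ and the same divergences.

\section{Connections with other proofs}\label{sec:connections}

\subsection{Pythagorean identities}
The two sides of \eqref{eq:one} differ by $\KL(\bH|\bG^{(n)})$. This is the summed form of the Pythagorean identity of \citet{csiszar}. The usual proofs identify this remainder exactly and then discard it.

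\citet{bernton} do so by applying the chain rule to the conditional laws of the path given each endpoint, and then telescoping. They also cite \citet{ruschendorf} for the finiteness of $i_\varepsilon$. \citet[Lemmas 2.1 and 2.2]{chakrabarty} avoid the chain rule, but work with finite matrices. They use nonnegativity, a one-step identity and telescoping, and refer elsewhere for the equivalence of projection and scaling.

\citet[Section 2]{shi} already have the product of weights, the propagation of absolute continuity (their Lemma 2.1) and the formula for the mean log-weight (their Lemma 2.3). All three reappear in our proof. They then establish an $n$-step Pythagorean identity (Lemma 2.4), use a separate one-step identity to identify the projections (Theorem 2.1), and appeal to the nonnegativity of KL and its equality case. Display \eqref{eq:line} below takes the place of these last three steps.

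\subsection{Duality and mirror descent}
The inequality $\bH(\log w)\le\KL(\bH|\bG)$ for $\bG(w)=1$, which is the content of \eqref{eq:line}, is the easy half of the variational formula of \citet{donsker}. In entropic optimal transport it is weak duality. It is thus related to the dual potential argument of \citet{altschuler}, and to the analyses of \citet[Section 6]{nutz} and \citet{ghosal}, which work with two sequences of potentials and their integrability. Keeping the weights separate makes the integrability we need automatic, and allows the weights to vanish. The mirror descent proof of \citet{leger} uses convex conjugates and data processing, and bounds the divergence with its arguments reversed.

\subsection{Finite termination}
For an integer $\kappa$, equality in part (a) forces IPF to fit both marginals exactly, for the first time, at step $\kappa$. For matrices with positive target marginals, \citet{reffel} and \citet{cohen} showed that IPF terminates within two steps if it terminates at all. Part (b) rests on their observation, which we prove for general measures by computing a variance.

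\section{Discussion}\label{sec:discussion}
We have obtained the iteration bound from the variational definition of IPF through one inequality. The earlier proofs were already short, and ours shares their entropy mechanism. The saving lies in the number of steps and prerequisites: it is substantial relative to \citet{bernton} and more modest relative to \citet{chakrabarty} and \citet{shi}.

The argument uses neither the optimality of $\bS$ nor a Markov property of $\bQ$. Proposition~\ref{prop:one} also bounds the total error of the marginals being fitted when there are several constraints, visited in any order. Because the remainder is never computed, the argument does not address the convergence of $\bS^{(i)}$ to $\bS$, for which the Pythagorean identity remains the natural tool.

\begin{thebibliography}{99}

\bibitem[Altschuler et~al.(2017)]{altschuler}
Altschuler, J., Weed, J., and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{Advances in Neural Information Processing Systems 30}.

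\bibitem[Bernton et~al.(2019)]{bernton}
Bernton, E., Heng, J., Doucet, A., and Jacob, P.~E. (2019). Schr\"odinger bridge samplers. arXiv:1912.13170.

\bibitem[Chakrabarty and Khanna(2018)]{chakrabarty}
Chakrabarty, D. and Khanna, S. (2018). Better and simpler error analysis of the Sinkhorn--Knopp algorithm for matrix scaling. In \emph{1st Symposium on Simplicity in Algorithms}. arXiv:1801.02790.

\bibitem[Cohen and Nathanson(2019)]{cohen}
Cohen, A. and Nathanson, M.~B. (2019). Sinkhorn limits in finitely many steps. arXiv:1912.00095.

\bibitem[Csisz\'ar(1975)]{csiszar}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1):146--158.

\bibitem[Deming and Stephan(1940)]{deming}
Deming, W.~E. and Stephan, F.~F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{Annals of Mathematical Statistics}, 11(4):427--444.

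\bibitem[Donsker and Varadhan(1975)]{donsker}
Donsker, M.~D. and Varadhan, S.~R.~S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28(1):1--47.

\bibitem[Ghosal and Nutz(2022)]{ghosal}
Ghosal, P. and Nutz, M. (2022). On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

\bibitem[L\'eger(2020)]{leger}
L\'eger, F. (2020). A gradient descent perspective on Sinkhorn. arXiv:2002.03758.

\bibitem[Nutz(2022)]{nutz}
Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem[Reffel(2014)]{reffel}
Reffel, F.~P. (2014). Termination of the iterative proportional fitting procedure. Preprint 02/2014, Institut f\"ur Mathematik, Universit\"at Augsburg.

\bibitem[R\"uschendorf(1995)]{ruschendorf}
R\"uschendorf, L. (1995). Convergence of the iterative proportional fitting procedure. \emph{Annals of Statistics}, 23(4):1160--1174.

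\bibitem[Shi and Estep(2026)]{shi}
Shi, H. and Estep, D. (2026). An iterative procedure for statistical calibration. arXiv:2611.33561.

\bibitem[Sinkhorn(1967)]{sinkhorn}
Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74(4):402--405.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Suppose $\bH\ll\bG^{(i)}$, as is the case for $i=0$. Then $h_{t_i}\ll g^{(i)}_{t_i}$, so $w_i$ exists and $\bG^{(i+1)}$ has marginal $h_{t_i}$ at time $t_i$. Also $w_i>0$ $\bH$-almost surely, so $\bH\ll\bG^{(i+1)}$ and the recursion continues.

Let $f=\mathrm{d}\bH/\mathrm{d}\bG$ and $w=w_0\cdots w_{n-1}$, so that $\bG(w)=\bG^{(n)}(1)=1$. The $i$-th term of \eqref{eq:one} equals $\bH(\log w_i)$, because $w_i$ depends only on $x_{t_i}$. Adding these terms (see Section~\ref{sec:notation}) and using $\log u\le u-1$ gives
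\begin{equation}\label{eq:line}
\sum_{i=0}^{n-1}\bH(\log w_i)-\KL(\bH|\bG)=\bH\Big(\log\frac wf\Big)\le\bH\Big(\frac wf\Big)-1=\bG\big(w\mathbf{1}_{\{f>0\}}\big)-1\le0.
\end{equation}
Equality forces, $\bG$-almost surely, $w=f$ on $\{f>0\}$ and $w=0$ on $\{f=0\}$. That is, $\bG^{(n)}=\bH$.
\end{proof}

\noindent The case $n=0$ makes no use of the product structure, so it applies equally to distributions on $\mathsf{E}$.

\begin{proof}[Proof of Proposition~\ref{prop:main}, up to part (a)]
Apply Proposition~\ref{prop:one} to $(\bS,\bQ)$ with the alternating times $t_i$. We check by induction that $\bS^{(i)}=\bG^{(i)}$, which is true for $i=0$. If it holds for $i$, then the endpoint other than $t_i$ is already correct, so $e_i$ is the $i$-th term of \eqref{eq:one} and is finite. The measure $w_i\bS^{(i)}$ lies in $\mathcal{P}_{t_i}$, and its divergence from $\bS^{(i)}$ is $(w_i\bS^{(i)})(\log w_i)=e_i$. Any other $\bH\in\mathcal{P}_{t_i}$ with finite divergence has $\KL(\bH|\bS^{(i)})>e_i$, by the case $n=1$ for the pair $(\bH,\bS^{(i)})$ and the time $t_i$. Hence $\bS^{(i+1)}=w_i\bS^{(i)}=\bG^{(i+1)}$.

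Now \eqref{eq:one} reads $e_0+\cdots+e_{n-1}\le\kappa\varepsilon$. For any integer $0\le n\le i_\varepsilon$, the left side is at least $n\varepsilon$. Therefore $i_\varepsilon\le\kappa$.
\end{proof}

\noindent This completes the proof of the bound established by \citet{bernton}. What follows is needed only for the strict inequality at integer ratios.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
By (a), it suffices to rule out $i_\varepsilon=\kappa=n$ for an integer $n\ge3$. In that case $e_0+\cdots+e_{n-1}\ge\KL(\bS|\bQ)$, so $e_n=0$ and $\bS^{(n)}\in\mathcal{P}_0\cap\mathcal{P}_T$. Write
\[
\bS^{(n-2)}=\bG,\qquad\bS^{(n-1)}=a\bG,\qquad\bS^{(n)}=ab\bG,
\]
where $a=w_{n-2}$ depends only on the coordinate at time $r=t_{n-2}$, and $b=w_{n-1}$ only on that at time $t=t_{n-1}$. The weight $a$ is almost surely positive under any measure in $\mathcal{P}_r$. Since $\bG\ll\bS^{(n-3)}\in\mathcal{P}_r$, it is positive $\bG$-almost surely.

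Both $a\bG$ and $ab\bG$ lie in $\mathcal{P}_r$, and integrating $1/a$ against each gives $1=\bG(b)$. Both $\bG$ and $ab\bG$ lie in $\mathcal{P}_t$, and integrating $b$ against each gives $\bG(b)=\bG(ab^2)$. As $\bG(a)=\bG(ab)=1$,
\[
\bG\big(a(b-1)^2\big)=1-2+1=0.
\]
Thus $\bS^{(n-1)}=\bS^{(n)}$ and $e_{n-1}=0$, contradicting $i_\varepsilon=n$.
\end{proof}

\end{document}
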